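# The Entry Complexity of Spectral Shifting: Lower Bounds, Optimal Algorithms, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral shifting model approximates an $n\times n$ symmetric positive semidefinite (SPSD) matrix by an SPSD matrix of rank $k$ plus a multiple of the identity. It can be accurate when the eigenvalues decay too slowly for any low-rank approximation, but its known error bounds require reading the whole matrix. We determine how many entries are needed, with no assumption on the spectrum or the coherence.

First, for every Schatten $p$-norm with $p>1$ and every $k\le n^{1/3}$, approximation ratio $\alpha$ takes $\tilde\Theta(nk+n^2/\alpha^{2p/(p-1)})$ entries. One algorithm attains this trade-off in all these norms at once. In particular, the best Frobenius ratio from $\tilde O(nk)$ entries is $\tilde\Theta((n/k)^{1/4})$. Second, the ratio improves to $1+\epsilon$ when the fluctuation of the bottom eigenvalues is evenly spread. Third, the trace norm has a sharp threshold: ratio $2+\epsilon$ is attainable in time nearly linear in $n$, while every ratio below $2$ requires $\Omega(n^2)$ entries.

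## 1 Introduction

Kernel methods work with an $n\times n$ SPSD matrix $K$ whose entries must be computed from the data. For large $n$, only a small part of $K$ can be evaluated, so $K$ is usually replaced by a low-rank matrix. This fails when the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ decay slowly.

For such matrices, Wang, Luo and Zhang (2016) proposed the *spectral shifting* (SS) model $K\approx L+\delta I$, where $L$ has low rank. Using $O(k/\epsilon)$ columns, their expected squared Frobenius error is within a factor $1+\epsilon$ of

$$\sum_{i>k}(\lambda_i-\bar\delta)^2,\qquad \bar\delta=\frac1{n-k}\sum_{i>k}\lambda_i. \tag{1}$$

The error thus depends on the spread of the bottom eigenvalues rather than their size. However, their method reads all $n^2$ entries. They also formulated a faster SS model, fitted on a submatrix, and left its analysis open. This paper asks what any method can guarantee for the SS model from a given number of entries.

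**Low Rank vs. Low Rank Plus Shift.** Without the shift, the question is settled. Musco and Woodruff (2017) and Bakshi, Chepurko and Woodruff (2020) attain error $(1+\epsilon)\|K-K_k\|_F$, where $K_k$ is the best rank-$k$ approximation. The latter work reads $\tilde O(nk/\epsilon)$ entries. These bounds imply no finite ratio against (1), which can vanish while $\|K-K_k\|_F$ is large.

**The Loss of Definiteness.** The quantity (1) does not change when a multiple of $I$ is added to $K$, so the assumption $K\succeq0$ gives no help. In an SPSD matrix, every large entry is signalled by a large diagonal entry. In $K-\delta I$, negative eigenvalues can cancel that signal. We show that such cancellation is essentially the only obstacle, and we determine its cost.

### 1.1 Contributions

Table 1 summarizes the results.

| Method | Entries | Ratio against the best rank-$k$ SS approximation |
|---|---|---|
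| SS (Wang, Luo and Zhang), rank $O(k/\epsilon)$ | $n^2$ | $1+\epsilon$, Frobenius norm |
| SPSD low-rank approximation (Bakshi et al.) | $\tilde O(nk/\epsilon)$ | unbounded |
| Theorem 2 | $\tilde O(nk+n^2/t^2+k^4)$ | $\tilde O(t^{1-1/p})$, all Schatten $p$-norms |
| Theorem 5 | $\tilde O(n)\,\mathrm{poly}(k/\epsilon)$ | $2+\epsilon$, trace norm |
| Any method (Theorem 1) | $O(n^2/t^2)$ | $\Omega(t^{1-1/p})$ |
| Any method (Theorem 1) | $o(n^2)$ | at least $2$, trace norm |

*Table 1: Entries read and approximation ratios.*

#### 1.1.1 Contributions: Theories

We prove lower bounds for every Schatten norm. They show that no procedure reading $o(n^2)$ entries in total can come within a constant factor of (1) on all inputs. This includes the faster SS model, however its columns are chosen.

#### 1.1.2 Contributions: Algorithms

We give an algorithm that matches the lower bounds up to logarithmic factors for $k\le n^{1/3}$. To our knowledge, no finite ratio was previously known from $o(n^2)$ entries. When the bottom eigenvalues fluctuate evenly around their mean, the algorithm recovers the $1+\epsilon$ bound of the full SS model from nearly linearly many entries.

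#### 1.1.3 Contributions: Extension

For the trace norm, we refine the method to reach ratio $2+\epsilon$ in time and memory nearly linear in $n$. The constant $2$ is optimal. The trace norm is the only Schatten norm in which a constant ratio is possible from $o(n^2)$ entries.

### 1.2 Paper Organization

Section 2 fixes the notation and Section 3 defines the problem. Sections 4, 5 and 6 present the lower bounds, the main algorithm and the trace-norm algorithm. The appendix contains all proofs.

## 2 Notation

Singular values $\sigma_i(X)$ and eigenvalues $\lambda_i(X)$ are listed in decreasing order. The Schatten norm $\|X\|_{S_p}$ is the $\ell_p$ norm of the singular values. We write $\|X\|_*$, $\|X\|_F$ and $\|X\|$ for $p=1,2,\infty$. The Ky Fan norm $\|X\|_{(j)}$ is the sum of the $j$ largest singular values, or of all of them if $j>n$.

For symmetric $X$, the positive and negative parts are $X_+,X_-\succeq0$, and $|X|=X_++X_-$. Other scalar functions also act on the eigenvalues. The matrix $[X]_k$ keeps the $k$ largest eigenvalues of $X_+$ and sets the others to zero. For square $X$, let $\mathrm{sym}(X)=(X+X^T)/2$.

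A *sampling matrix* with probabilities $\pi_1,\dots,\pi_n\in(0,1]$ contains the column $e_i/\sqrt{\pi_i}$ with probability $\pi_i$, independently for each $i$. Such a matrix $S$ satisfies $\mathbb E\,SS^T=I$.

We normalize $K$ so that $|K_{ij}|\le1$, and we allow an additive error $\eta\in(0,1/4]$. It plays the role of machine precision, because it enters the cost only through

$$\ell=\lceil\log_2(n/\eta)\rceil .$$

The notation $\tilde O$ hides powers of $\ell$. Let $\mathcal D=\{2^m:m\in\mathbb Z,\ |m|\le10\ell\}$. The letter $\kappa$ denotes a sufficiently large absolute constant, which may differ between occurrences.

Arithmetic and eigendecompositions are exact. In the upper bounds we assume that $n>4k$ and that $n$ exceeds an absolute constant. Otherwise the budget allows reading all of $K$.

## 3 The Spectral Shifting Model

The model and its optimal error are

$$\mathcal M_k=\{L+\delta I:\ L\succeq0,\ \mathrm{rank}(L)\le k,\ \delta\ge0\},\qquad \mathrm{OPT}_p=\min_{M\in\mathcal M_k}\|K-M\|_{S_p}.$$

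These are also the covariance matrices of probabilistic PCA (Tipping and Bishop, 1999). Their eigendecompositions and linear systems cost $O(nk^2)$ time. An output $\hat K$ has *ratio* $\alpha$ if $\|K-\hat K\|_{S_p}\le\alpha\,\mathrm{OPT}_p+\eta$.

The *exact SS approximation* replaces the bottom $n-k$ eigenvalues by their mean:

$$L^\star=[K-\bar\delta I]_k,\qquad K^\star=L^\star+\bar\delta I,\qquad E^\star=K-K^\star .$$

Then $\|E^\star\|_F^2$ is the quantity (1).

The Lidskii–Mirsky inequality (Bhatia, 1997) states that, for symmetric $X$ and $Y$, every unitarily invariant norm of $X-Y$ is at least that of $\mathrm{diag}(\lambda_i(X)-\lambda_i(Y))$. We use two consequences.

- In every such norm, $[X]_k$ is a nearest SPSD matrix of rank at most $k$ to $X$.
- The error of $L+\delta I\in\mathcal M_k$ is at least the norm of the vector $(\lambda_i-\delta)_{i>k}$. Subtracting the mean at most doubles the $\ell_p$ norm of a vector, so

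$$\|E^\star\|_{S_p}\le2\,\mathrm{OPT}_p\quad(1\le p\le\infty),\qquad \|E^\star\|_F=\mathrm{OPT}_2. \tag{2}$$

By shifting and rescaling, our results also apply to arbitrary symmetric matrices if $\delta$ may be negative.

## 4 Theories

The following bounds allow adaptive queries and place no restriction on the form of the output. For $p=\infty$, read $p/(p-1)$ as $1$.

**Theorem 1 (Lower Bounds).** *Let $1\le k\le n/2$. Suppose a randomized algorithm reads at most $q$ entries and attains ratio $\alpha\ge1$ with probability at least $2/3$ on every SPSD matrix with entries in $\{0,1\}$.*

1. *If $1<p\le\infty$, then $q=\Omega(n^2/\alpha^{2p/(p-1)})$, where the constant depends only on $p$.*
2. *If $p=1$ and $\alpha<2-2\eta$, then $q\ge n(n-1)/8$.*
3. *For every $p$ and $\alpha$, we have $q=\Omega(nk)$.*

For the first two parts, the hard input is the identity with an all-ones block of size $u+1$ at an unknown location. After the shift, the block has one eigenvalue $u$ and $u$ eigenvalues $-1$. These cancel on the diagonal, so the block is invisible there.

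The same input explains the definition of $\mathcal M_k$. If $L$ could be indefinite with $k\ge2$, or if $\delta I$ could be any diagonal matrix, a $2\times2$ block would be fitted exactly. No finite ratio would then be possible from $o(n^2)$ entries.

## 5 Sampling Algorithms

### 5.1 Related Work

The closest work is that of Musco and Woodruff (2017). They sample a submatrix of side about $\sqrt{nk}$ by ridge leverage scores, and then use it to choose a few full rows and columns. We keep this two-level design. Fitting on a submatrix also appears in Wang, Zhang and Zhang (2016).

Bakshi et al. (2020) and Bhattacharjee et al. (2026) treat corrupted SPSD matrices. Their robust bounds have additive error proportional to the norm of the matrix. Their cost also depends on how far corruption shrinks the diagonal, and that parameter is unbounded after a shift. Nyström variants for indefinite matrices are studied by Ray et al. (2022), Nakatsukasa and Park (2023) and Chen et al. (2026).

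We borrow three further ideas:

- computing ridge leverage scores from a Nyström residual (Musco and Musco, 2017);
- refining scores while halving the ridge (Kapralov et al., 2014);
- weighting by online leverage scores and counting the samples with a determinant (Cohen, Musco and Pachocki, 2016).

### 5.2 Scores for a Shifted Matrix

The leverage scores of a shifted matrix cannot be estimated from few entries, as the hard input shows. Algorithm 1 computes scores that are correct up to an unknown error on the diagonal. The total of that error is controlled by the bottom eigenvalues.

**Algorithm 1: Scores.** The input is a number $c\in[k,n]$.

1. Let $\delta_0$ be the median eigenvalue of a uniformly random principal submatrix of order $4k+1$. Set $A=K-\delta_0I$, and let $T$ be a matrix with no columns.
2. For each $\mu\in\mathcal D$, in decreasing order:
   - Compute the diagonal of $R^\mu=A-AT(T^TAT+\mu I)^\dagger T^TA$.
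   - Set $r_i^\mu=\max\{R_{ii}^\mu,0\}$ and $\bar r_i^\mu=r_i^\mu/\sum_lr_l^\mu$, with $0/0=0$.
   - Replace $T$ by a fresh sampling matrix with probabilities $\min\{1,\kappa\ell c(\bar r_i^\mu+1/n)\}$.

### 5.3 Column Selection with Budgets

Suppose a known matrix $W$ approximately determines an unread matrix $C$, in the sense that $C\approx YW$ for some $Y$ of bounded norm. Selecting columns from $W$ alone is unsafe, because a column with a large weight may have a large part that $W$ does not show.

Algorithm 2 therefore fixes the weight of a column only after reading it. Each column has a budget of one unit of expected weight, which controls the bias of adaptive selection.

**Algorithm 2: Budgeted Column Selection.** The inputs are $C$, $W$ and $\theta>0$. Let $M=\binom CW$. Write $m_j$ and $w_j$ for the columns of $M$ and $W$, and let $\gamma=1/(\kappa\ell)$.

1. Set the diagonal weight matrix $\Omega=0$ and all budgets $g_j=1$.
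2. While some $x$ satisfies $\|W^Tx\|^2>4x^T(W\Omega W^T+\theta^2I)x$:
   - Set $\nu_j=(x^Tw_j)^2/\|W^Tx\|^2$.
   - For every $j$ with $\nu_j>0$, decrease $g_j$ by $\nu_ju_j$, where
   $$u_j=\min\Big\{\frac{g_j}{\nu_j},\ \frac{\gamma}{m_j^T(M\Omega M^T+\theta^2I)^{-1}m_j}\Big\}.$$
   - Draw one index $j\sim\nu$ and increase $\Omega_{jj}$ by $u_j$.
3. Return $\hat C=C\Omega W^T(W\Omega W^T+\theta^2I)^{-1}W$.

The numbers $u_j$ and $g_j$ depend only on column $j$ and the stored history. They are therefore evaluated only when $j$ is drawn, and each draw reads one column of $C$.

### 5.4 Near Optimal Spectral Shifting

**Algorithm 3: Sublinear Spectral Shifting.** The input is an integer $t\ge1$. Replace $t$ by $\min\{t,\lfloor\sqrt{n/k}\rfloor\}$, and set $c=n/t^2$ and $s=\kappa\ell^2(k^2+n/t)$.

1. Run Algorithm 1.
2. Draw independent sampling matrices $S_1,S_2$ with probabilities $\min\{1,s(1/n+\sum_\mu\bar r_i^\mu)\}$. Read $W=S_1^TAS_2$.
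3. For each $\theta\in\mathcal D$, run Algorithm 2 on $(AS_2,W)$ for at most $\kappa\ell^2c$ draws. Let $\hat C_2$ be the output for the smallest $\theta$ at which it halts. Obtain $\hat C_1$ from $(AS_1,W^T)$ in the same way.
4. Compute
$$\Theta=(\hat C_2^T\hat C_2-8W^TW)_+,\qquad X=8\hat C_2(8W^TW+\Theta)^\dagger W^T,\qquad \hat A=X\hat C_1^T.$$
5. Set $\hat L=[\mathrm{sym}(\hat A)]_k$ and $\hat\delta=\max\{0,\mathrm{tr}(K-\hat L)/n\}$. Return $\hat K=\hat L+\hat\delta I$.

Step 4 replaces the usual factor $\hat C_2W^\dagger$ by one of bounded norm. This prevents the undetected part of the matrix from being amplified.

**Theorem 2 (Sublinear Spectral Shifting).** *Algorithm 3 runs in polynomial time. With probability at least $0.9$, it reads $\tilde O(nk+n^2/t^2+k^4)$ entries and returns $\hat K\in\mathcal M_k$ such that*

$$\|\hat K-K^\star\|_{(j)}\le\Lambda\,\|E^\star\|_{(t\min\{j,k\})}+\eta\qquad\text{for all }1\le j\le n,$$

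*where $1\le\Lambda=O(\log^2(2k))$. On the same event, for all $1\le p\le\infty$,*

$$\|K-\hat K\|_{S_p}\le4\Lambda\,t^{1-1/p}\,\mathrm{OPT}_p+\eta .$$

Informally, when a $1/t^2$ fraction of the entries is read, $t$ singular values of the optimal residual can merge into one singular value of the error. The hard input of Section 4 behaves in exactly this way.

**Corollary 3 (Entry Complexity).** *Fix $1<p\le\infty$ and let $k\le n^{1/3}$. For every $\alpha\ge1$, the number of entries necessary and sufficient for ratio $\alpha$ is*

$$\tilde\Theta\big(nk+n^2/\alpha^{2p/(p-1)}\big).$$

### 5.5 Matrices with a Flat Tail

In the hard input, the residual is concentrated on few eigenvalues. The SS model was designed for the opposite situation, and there Theorem 2 gives much more.

**Corollary 4.** *Let $0<\epsilon<1$. Each of the following can be achieved with probability at least $0.9$.*

1. *Given $r>0$ with $r\|E^\star\|^2\le\|E^\star\|_F^2$, Frobenius ratio $1+\epsilon$ is attainable from $\tilde O(nk+k^4+kn^2/(\epsilon^2r))$ entries.*
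2. *Let $\sigma^2\ge0$ and $\eta\le\epsilon(\bar\delta+\sigma^2)/4$. Given $0<\vartheta\le\epsilon/(8\Lambda)$ with $\|E^\star\|\le\vartheta(\bar\delta+\sigma^2)$, reading $\tilde O(nk+k^4+n^2\vartheta^2/\epsilon^2)$ entries gives*
$$(1-\epsilon)(K+\sigma^2I)\preceq\hat K+\sigma^2I\preceq(1+\epsilon)(K+\sigma^2I).$$

For $r=\Omega(n)$, the first part attains the bound (1) from $\tilde O(nk/\epsilon^2+k^4)$ entries. The second part applies to Gaussian process regression even when $\sigma^2\le\bar\delta$. In that regime the effective dimension is $\Omega(n)$, so Nyström bounds based on it give no saving.

## 6 The Trace Norm

In the trace norm, the hard input loses only a factor of $2$. We now show that no input is worse.

The algorithm builds a nearly invariant subspace that contains everything the diagonal can reveal. It then fits the shift by matching the trace, as the original SS model does. Missed eigenvalues and an inexact shift can each cost a factor of $2$, but trace matching prevents the two losses from compounding.

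Below, a *leverage estimate* of $GQ$, where $Q$ has orthonormal columns, is the usual unbiased estimate from columns of $G$ drawn independently in proportion to the squared row norms of $Q$.

**Algorithm 4: Trace-Norm Spectral Shifting.** Set $\zeta=(\epsilon/(\kappa k^2\ell^2))^2$. If $n<1/\zeta$, read $K$ and return an optimal solution.

1. Run Algorithm 1 with $c=k$. Let $Q_0$ be an orthonormal basis of all columns of $A$ that it read, and let $d_0$ be its dimension. Solve $\min_X\|A-Q_0X\|_F$ on $\kappa d_0^2$ rows, sampled and rescaled by the leverage scores of $Q_0$. Set $L_0=\mathrm{sym}(Q_0X)$ and, implicitly, $R=A-L_0$.
2. Let $\pi$ be the average of three distributions on $\{1,\dots,n\}$: uniform, proportional to $|R_{ii}|$, and proportional to the leverage scores of $L_0$. Replace an undefined distribution by the uniform one. Draw a list $J$ of $\lceil100\zeta^{-6}\rceil$ indices from $\pi$.
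3. Let $Q_1$ be an orthonormal basis of the range of $[L_0,R_{:,J}]$, and let $d$ be its dimension. For $h=1,\dots,\lceil\zeta^{-2}\rceil$:
   - Compute a leverage estimate $Y_h$ of $RQ_h$ from $\kappa d\zeta^{-4}$ columns.
   - Let $Q_{h+1}$ be an orthonormal basis of the part of $Y_h$ orthogonal to $Q_1,\dots,Q_h$.
4. Choose $h$ minimizing $\|Y_h\|_F$. Set $Q=[Q_1,\dots,Q_h]$, $Y=[Y_1,\dots,Y_h]$ and $B=Q^TL_0Q+\mathrm{sym}(Q^TY)$.
5. Set $\hat L=[QBQ^T]_k$ and $\hat\delta=\max\{0,\mathrm{tr}(K-\hat L)/n\}$. Return $\hat K=\hat L+\hat\delta I$.

**Theorem 5 (Trace-Norm Threshold).** *Let $0<\epsilon<1$. With probability at least $0.9$, Algorithm 4 uses $n\cdot\mathrm{poly}(k\ell/\epsilon)$ entries, time and memory, and returns $\hat K\in\mathcal M_k$ in factored form with*

$$\|K-\hat K\|_*\le(2+\epsilon)\,\mathrm{OPT}_1+\eta .$$

By Theorem 1, no algorithm reading $o(n^2)$ entries can replace $2$ by a smaller constant for all $\eta$.

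## 7 Conclusions

We have determined, up to logarithmic factors, how the accuracy of spectral shifting depends on the number of entries read. In Schatten norms with $p>1$, accuracy trades against entries at a polynomial rate. In the trace norm, the cost drops from quadratic to nearly linear as the ratio passes $2$.

Some gaps remain. The term $k^4$ leaves the tight bound open for $k>n^{1/3}$. We bound the running time of Algorithm 3 only by a polynomial. The polynomial in Theorem 5 has high degree, and we have not tested either algorithm in practice.

## Appendix A. Proof of Theorem 1

**Parts 1 and 2.** Let $1\le u<n$, and let $B$ be a uniformly random set of $u+1$ indices. Let $K_B$ equal $1$ on $B\times B$ and agree with $I$ elsewhere. This matrix is SPSD. The nonzero eigenvalues of $K_B-I$ are $u$, once, and $-1$, with multiplicity $u$. Hence

$$\mathrm{OPT}_p(I)=0,\qquad\mathrm{OPT}_p(K_B)\le u^{1/p}.$$

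Run the algorithm on $I$ and on $K_B$ with the same random bits. A fixed off-diagonal position lies in $B\times B$ with probability $u(u+1)/(n(n-1))$. Suppose that

$$q\le\frac{n(n-1)}{4u(u+1)}.$$

Then the two runs coincide with probability at least $3/4$. With probability at least $1-\frac14-\frac13-\frac13>0$, a single output is therefore valid for both inputs. The triangle inequality gives

$$\|K_B-I\|_{S_p}\le\alpha u^{1/p}+2\eta. \tag{3}$$

For $p=1$ and $u=1$, this reads $2\le\alpha+2\eta$, which proves Part 2.

For $p>1$, take $u=\lceil(2\alpha)^{p/(p-1)}\rceil\ge2$. The left side of (3) is at least $u$, while the right side is at most $u/2+1/2<u$. This proves Part 1 when $u<n$. When $u\ge n$, the claimed bound is a constant and follows from Part 3.

**Part 3.** For $k<4$, apply the same coupling to $0$ and $e_ie_i^T$ with $i$ uniform. Both matrices have zero optimal error, so $q=\Omega(n)$.

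For $k\ge4$, we use the standard same-cluster instance (see, for example, Mazumdar and Saha, 2017). Give each index $i\le k$ the label $i$, and give the other indices independent uniform labels in $\{1,\dots,k\}$. Let $K_{ij}=1$ when the labels agree and $K_{ij}=0$ otherwise. Then $\mathrm{OPT}_p=0$. A valid output is entrywise within $1/4$ of $K$, so it determines every label.

Pick $i>k$ uniformly. With probability at least $0.9$, at most $m=40q/n$ off-diagonal queries involve $i$. Fix $i$, the other labels and the random bits. Each such query then compares the label of $i$ with one value.

Consider the run in which all these comparisons fail. A label can be identified within $m$ comparisons only if it is among the first $\lfloor m\rfloor$ values tested in this run, or is the final answer of this run. Thus $2/3\le0.1+(m+1)/k$, which gives $q\ge nk/160$. ∎

## Appendix B. Proof of Theorem 2

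### B.1 Key Lemmas

We use the following case of the matrix Freedman inequality (Tropp, 2011). Consider a martingale of symmetric matrices of order at most $2n$ that starts at zero. Suppose its increments have norm at most $v$, and the sum of their conditional second moments has norm at most $v$. Then its norm ever reaches $1/4$ with probability at most $4ne^{-1/(35v)}$.

Fix a constant $\kappa_0$ such that this probability is at most $2^{-20\ell}$ when $v=2/(\kappa_0\ell)$. In Algorithm 2, take $\gamma=1/(\kappa_0\ell)$.

The first lemma describes sampling when part of each score is unknown.

**Lemma 6.** *Let $z_1,\dots,z_n\in\mathbb R^n$ satisfy $\sum_iz_iz_i^T\preceq I$ and $\|z_i\|^2\le x_i+y_i$, with $x_i,y_i\ge0$. Let $\xi_i$ be independent Bernoulli variables with positive means $\pi_i\ge\min\{1,\kappa_0\ell x_i\}$. Then*

$$\sum_i(\xi_i/\pi_i-1)z_iz_i^T=\Delta^\circ+\Delta',$$

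*where $\|\Delta^\circ\|\le1/4$ with probability at least $1-2^{-20\ell}$, and $\mathbb E\|\Delta'\|_*\le4\sum_iy_i$.*

*Proof.* Terms with $\pi_i=1$ vanish. Put the remaining terms with $y_i\le x_i$ into $\Delta^\circ$. They satisfy $\|z_i\|^2/\pi_i\le2/(\kappa_0\ell)$, so the Freedman bound applies. Each other term has expected trace norm at most $2\|z_i\|^2\le4y_i$. ∎

**Lemma 7.** *With probability at least $0.99$, we have $|\delta_0-\bar\delta|\le400\|E^\star\|_*/n$.*

*Proof.* Let $E'$ be the sampled principal submatrix of $E^\star$. Since $L^\star\succeq0$ has rank at most $k$, Weyl's inequalities give

$$\lambda_{2k+1}(E')\le\delta_0-\bar\delta\le\lambda_{k+1}(E').$$

Hence $|\delta_0-\bar\delta|\le\|E'\|_*/(k+1)$. Splitting $E^\star$ into its positive and negative parts gives $\mathbb E\|E'\|_*\le(4k+1)\|E^\star\|_*/n$. Now apply Markov's inequality. ∎

From here on, condition on a value of $\delta_0$ that satisfies Lemma 7. Write

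$$A=L^\star+E,\qquad E=E^\star+(\bar\delta-\delta_0)I,\qquad N=|E|,\qquad N_\tau=(N-\tau I)_+ .$$

These matrices commute, and $\|A\|,\|E\|\le n$. We have $A_-\preceq N\preceq\tau I+N_\tau$, and $A$ agrees with $E$ on all but $k$ eigenvectors. Since $j\|E^\star\|_*/n\le\|E^\star\|_{(j)}$ for $j\le n$, we also have

$$\|E\|_{(j)}\le401\|E^\star\|_{(j)}\quad\text{for all }j. \tag{4}$$

**Lemma 8.** *There is an absolute constant $\kappa_1$ with the following property. Fix $\tau\ge0$ and $\mu\in\mathcal D$ with*

$$\mu\ge\kappa_1\ell\,(\mathrm{tr}N_\tau+\tau n/c).$$

*With probability at least $0.99$, Algorithm 1 satisfies*

$$R^\mu\succeq-2N,\qquad\sum_ir_i^\mu\le4(k\mu+\mathrm{tr}N),\qquad\big(\min\{|A|,\mu\}\big)_{ii}\le12r_i^\mu+25N_{ii}\ \text{ for all }i.$$

*Proof.* Let $P=A_+$ and $P_T=P^{1/2}TT^TP^{1/2}$. Call $T$ *good at $\mu$* if

$$\tfrac12(P+\mu I)\preceq P_T+\mu I\preceq\tfrac32(P+\mu I),\qquad\|T^TNT\|\le\mu/8 .$$

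The empty sample is good at twice the largest element of $\mathcal D$. We show that a sample good at $2\mu$ gives the three conclusions at $\mu$, and that the next sample is likely to be good at $\mu$. The hypothesis holds at every larger level too, so the lemma follows by induction.

*The conclusions.* Let $T$ be good at $2\mu$. Then $T^TAT+\mu I\succ0$, and

$$x^TR^\mu x=\min_y\big\{(x-Ty)^TA(x-Ty)+\mu\|y\|^2\big\}.$$

We have $P-N\preceq A\preceq P$ and

$$(x-Ty)^TN(x-Ty)\le2x^TNx+\tfrac\mu2\|y\|^2.$$

Substituting these bounds and minimizing over $y$ gives

$$\tfrac\mu2P^{1/2}(P_T+\tfrac\mu2I)^{-1}P^{1/2}-2N\ \preceq\ R^\mu\ \preceq\ \mu P^{1/2}(P_T+\mu I)^{-1}P^{1/2}.$$

In particular, $R^\mu\succeq-2N$.

Let $d_i$ be the $i$-th diagonal entry of $\mu P(P+\mu I)^{-1}$. Goodness implies $P_T+\mu I\succeq\frac14(P+\mu I)$ and $P_T+\frac\mu2I\preceq3(P+\mu I)$. Therefore

$$r_i^\mu\le4d_i,\qquad d_i\le6r_i^\mu+12N_{ii}. \tag{5}$$

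The second conclusion follows because $\sum_id_i\le k\mu+\mathrm{tr}N$. The third follows because $\min\{|A|,\mu\}\preceq2\mu P(P+\mu I)^{-1}+N$.

*The next sample.* The hypothesis gives $\mathrm{tr}N\le\mathrm{tr}N_\tau+n\tau\le2c\mu$, so $\sum_ir_i^\mu\le12c\mu$. It also gives $\tau/\mu\le c/n$. By (5), Lemma 6 applies with

$$z_i=(P+\mu I)^{-1/2}P^{1/2}e_i,\qquad x_i=12(r_i^\mu/\mu+c/n),\qquad y_i=12(N_\tau)_{ii}/\mu .$$

Here $\sum_iy_i\le12/(\kappa_1\ell)$. By Markov's inequality, the first condition of goodness fails with probability at most $2^{-20\ell}+O(1/(\kappa_1\ell))$.

Every sampling probability is at least $c/n$, so

$$\mathbb E\|T^TNT\|\le\tau n/c+\mathrm{tr}N_\tau\le\mu/(\kappa_1\ell).$$

The second condition therefore fails with probability at most $8/(\kappa_1\ell)$. A union bound over the $20\ell+1$ levels completes the proof. ∎

**Lemma 9.** *In Algorithm 2, suppose $M$ has at most $2n$ rows, and let $\Psi=\log\det(I+MM^T/\theta^2)$.*

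1. *The probability of making more than $m$ draws is at most $8\Psi/(\gamma m)+2^{-20\ell}$.*
2. *Except with probability $2^{-20\ell}$, any output satisfies, for all $j$ and all $Y$ with $\|Y\|\le2$,*
$$\sigma_j(\hat C-YW)\le3\sigma_j(C-YW)+9\theta .$$

*Proof.* Let $G=MM^T+\theta^2I$. The expected increase of $\Omega_{jj}$ in a step equals the decrease of $g_j$. Hence

$$Z=G^{-1/2}M\big(\Omega+\mathrm{diag}(g)-I\big)M^TG^{-1/2}$$

is a martingale. Stop it when $\|Z\|$ first exceeds $1/4$. Until then,

$$M\Omega M^T+\theta^2I\preceq\tfrac54G. \tag{6}$$

By (6) and the definition of $u_j$, each added term $u_jG^{-1/2}m_jm_j^TG^{-1/2}$ has norm at most $2\gamma$. The conditional means of these terms sum to at most $I$, because the budgets stay in $[0,1]$. The Freedman bound with $v=2\gamma$ shows that the stop occurs with probability at most $2^{-20\ell}$.

*Number of draws.* Consider a step before the stop, with violating vector $x$. Apply $\|Z\|\le1/4$ to the vector $G^{1/2}\binom0x$. This gives

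$$\sum_j(1-g_j)(x^Tw_j)^2\le x^TW\Omega W^Tx+\tfrac14\big(\|W^Tx\|^2+\theta^2\|x\|^2\big)\le\tfrac12\|W^Tx\|^2.$$

Thus $\sum_j\nu_jg_j\ge1/2$.

By the Cauchy–Schwarz inequality, $m_j^T(M\Omega M^T+\theta^2I)^{-1}m_j\ge4\nu_j$. The first term in the definition of $u_j$ can therefore be the smaller one only if $g_j\le\gamma/4$. It follows that, with probability at least $1/4$, the drawn index uses the second term. Such a draw multiplies $\det(I+M\Omega M^T/\theta^2)$ by $1+\gamma$, and no draw decreases this determinant.

At any bounded stopping time we have $\mathbb E\,\Omega\preceq I$. By concavity, the expected log-determinant is at most $\Psi$. The expected number of draws up to the stop is therefore at most $4\Psi/\log(1+\gamma)\le8\Psi/\gamma$. This proves Part 1.

*Accuracy.* Let $D=W\Omega W^T+\theta^2I$ and $B=\Omega^{1/2}W^TD^{-1}W$. When the loop ends, $WW^T\preceq4D$. Hence $\|B\|\le2$ and $\|\theta^2D^{-1}W\|\le2\theta$.

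Write $F=C-YW=[I,-Y]M$. Then

$$\hat C-YW=F\Omega^{1/2}B-\theta^2YD^{-1}W.$$

By (6), $F\Omega F^T\preceq\frac54(FF^T+5\theta^2I)$. Part 2 now follows from Weyl's inequalities. ∎

**Lemma 10.** *The matrix $X$ in Algorithm 3 satisfies $\|X\|\le\sqrt8$. For all $j$ and all $Y$ with $\|Y\|\le2$,*

$$\sigma_j(\hat C_2-XW)\le\sqrt2\,\sigma_j(\hat C_2-YW).$$

*Proof.* The matrix $D=8W^TW+\Theta$ dominates each of $\hat C_2^T\hat C_2$, $8W^TW$ and $\Theta$. Hence

$$\hat C_2(D^\dagger)^{1/2},\qquad\sqrt8\,(D^\dagger)^{1/2}W^T,\qquad(D^\dagger)^{1/2}\Theta^{1/2}$$

are contractions. This bounds $\|X\|$. Since $\hat C_2-XW=\hat C_2D^\dagger\Theta$, it also gives $\sigma_j(\hat C_2-XW)^2\le\lambda_j(\Theta)$.

With $F=\hat C_2-YW$, we have $\hat C_2^T\hat C_2-8W^TW\preceq2F^TF$. Therefore $\lambda_j(\Theta)\le2\sigma_j(F)^2$. ∎

### B.2 Proof of the Theorem

Decreasing $t$ only strengthens the error bound, so assume $t\le\sqrt{n/k}$. For $1\le j\le k$, define

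$$\beta_j=\frac{\|E\|_{(jt)}}j+\frac\eta{n^2},\qquad\beta=\beta_k .$$

Then $\beta\le\beta_j\le k\beta$. Since $\sigma_{jt}(E)\le\beta_j/t$, we have

$$\mathrm{tr}N_{b/t}\le j\beta_j\qquad\text{whenever }b\ge\beta_j. \tag{7}$$

The main task is to prove

$$\sigma_j(\hat A-A)=O(\beta_j\log(2k))\qquad(1\le j\le k). \tag{8}$$

**Step 1: The sampling probabilities.** Let $\kappa_2\ge\kappa_1$ be an absolute constant, to be fixed in Step 4. Let $\mu$ be the least element of $\mathcal D$ that is at least $\kappa_2\ell(k+t)\beta$. It exists because $\beta\le2n^2$.

By (7), Lemma 8 applies with $\tau=\beta/t$. Condition on its conclusions and write $r=r^\mu$. Since $\mathrm{tr}N\le(k+n/t)\beta$ and $kt\le n/t$,

$$\sum_ir_i=O\big(\kappa_2\ell(k^2+n/t)\beta\big).$$

Choose the constant in $s$ large relative to $\kappa_2$. The probabilities used for $S_1$ and $S_2$ then satisfy

$$\pi_i\ge\min\{1,\ 25\kappa_0\ell\,(r_i/\beta+1/t)\}. \tag{9}$$

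**Step 2: Column selection halts at a small $\theta$.** Take $\theta\in\mathcal D\cap[\beta,2\beta)$ and $M=\binom I{S_1^T}AS_2$. Apply Jensen's inequality first to $S_2$. Then use $\det(I+VV^T)=\det(I+V^TV)$ and apply it to $S_1$. This gives

$$\mathbb E\Psi\le\log\det(I+2A^2/\beta^2).$$

We split the eigenvalues $x$ of $A$ into three groups.

- The top $k$ eigenvalues contribute $O(k\ell)$.
- Every other eigenvalue with $|x|\le2\beta/t$ contributes at most $8/t^2$. Together they contribute at most $8c$.
- Every remaining eigenvalue contributes at most $\sqrt2|x|/\beta\le3(|x|-\beta/t)/\beta$. By (7), together they contribute at most $3k$.

Thus $\mathbb E\Psi=O(c\ell)$, and the same bound holds with $S_1$ and $S_2$ exchanged. By Lemma 9, with probability at least $0.99$, both calls select some $\theta\le2\beta$, and Part 2 of that lemma holds in all runs.

**Step 3: The error at one scale.** Fix $b\in[\beta,\mu]$ and let $H=\min\{|A|/b,1\}$. By Lemma 8,

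$$H_{ii}\le25(r_i/\beta+1/t)+25(N_{b/t})_{ii}/b .$$

For $a=1,2$, let $\Delta_a=H^{1/2}(S_aS_a^T-I)H^{1/2}$. Let $\rho$ be the total number of singular values of $\Delta_1$ and $\Delta_2$ that exceed $1/2$.

By (9), Lemma 6 applies to $z_i=H^{1/2}e_i$. Except with probability $2^{1-20\ell}$, it gives

$$\rho\le4(\|\Delta_1'\|_*+\|\Delta_2'\|_*),\qquad\text{where}\quad\mathbb E\|\Delta_a'\|_*\le100\,\mathrm{tr}N_{b/t}/b. \tag{10}$$

Call a matrix *small* if it is the sum of a matrix of rank $O(\rho)$ and a matrix of norm $O(b)$, with absolute constants. We claim that $\hat A-A$ is small.

Let $U$ contain orthonormal eigenvectors of $A$ for all eigenvalues larger than $b$ in magnitude. Write $A=A_b+F$, where $A_b=AUU^T$. Then $F=bH^{1/2}OH^{1/2}$ for a contraction $O$.

The matrix $H^{1/2}S_aS_a^TH^{1/2}=H+\Delta_a$ has at most $\rho$ eigenvalues above $3/2$. Hence $H^{1/2}S_a$ is the sum of a matrix of rank at most $\rho$ and one of norm at most $\sqrt{3/2}$. It follows that $F$, $FS_1$, $FS_2$ and $S_1^TFS_2$ are small.

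Since $H^{1/2}U=U$, the matrix $U^TS_aS_a^TU=I+U^T\Delta_aU$ has at most $\rho$ eigenvalues below $1/2$. Delete the singular values of $S_a^TU$ below $1/\sqrt2$, and let $Y_a$ be $U$ times the pseudoinverse of the result. Then

$$\|Y_a\|\le\sqrt2,\qquad\mathrm{rank}(U-Y_aS_a^TU)\le\rho .$$

Now consider the three matrices

$$AS_2-Y_1W,\qquad AS_1-Y_2W^T,\qquad A-Y_1WY_2^T.$$

In each of them, $A_b$ contributes a matrix of rank at most $2\rho$, and $F$ contributes a small matrix. All three are therefore small.

By Lemma 9 and $\theta\le2b$, the matrices $\hat C_2-Y_1W$ and $\hat C_1-Y_2W^T$ are small. By Lemma 10, so is $\hat C_2-XW$. The claim follows from the identity

$$\hat A-A=X(\hat C_1-Y_2W^T)^T+(XW-\hat C_2)Y_2^T+(\hat C_2-Y_1W)Y_2^T+(Y_1WY_2^T-A).$$

**Step 4: All scales.** For each power of two $j\le k$, apply Step 3 with $b=\kappa_2\beta_j\log_2(2k)$. This value lies in $[\beta,\mu]$. By (7), the upper bound on $\rho$ in (10) has expectation at most $800j/(\kappa_2\log_2(2k))$.

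The constants in Step 3 do not depend on $\kappa_2$. There are at most $\log_2(2k)$ values of $j$. For large $\kappa_2$, Markov's inequality and a union bound therefore show that, with probability at least $0.99$, the low-rank term has rank less than $j$ for every such $j$.

This proves (8) for powers of two. For any other $j$, use the largest power of two $j'\le j$ and the inequality $\beta_{j'}\le2\beta_j$.

**Step 5: Rounding.** The matrix $\hat L$ is a nearest SPSD matrix of rank at most $k$ to $\mathrm{sym}(\hat A)$. For $j\le k$, summing (8) and using (4) gives

$$\|\hat L-L^\star\|_{(j)}\le2\|\hat A-A\|_{(j)}+2\|E\|_{(j)}\le O(\log^2(2k))\,\|E^\star\|_{(jt)}+\eta/4 .$$

For $j>k$, the left side is at most twice its value at $j=k$, because $\hat L-L^\star$ has rank at most $2k$.

Next, $\bar\delta=\mathrm{tr}(K-L^\star)/n\ge0$, so $|\hat\delta-\bar\delta|\le\|\hat L-L^\star\|_*/n$. Hence $\|\hat K-K^\star\|_{(j)}\le2\|\hat L-L^\star\|_{(j)}$. This proves the first inequality of the theorem.

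Split the singular values of $E^\star$ into consecutive blocks of length $t$, and let $y_i$ be the sum of the $i$-th block. The first inequality says that the singular values of $\hat K-K^\star$ are weakly majorized by $\Lambda(y_1,\dots,y_k,0,\dots,0)+\eta e_1$. Therefore

$$\|\hat K-K^\star\|_{S_p}\le\Lambda\|(y_1,\dots,y_k)\|_p+\eta\le\Lambda t^{1-1/p}\|E^\star\|_{S_p}+\eta, \tag{11}$$

where the last step is Hölder's inequality. Together with (2), this proves the second inequality.

**Step 6: Cost.** Algorithm 1 reads $O(\ell^2cn)$ entries in expectation. The matrix $W$ has $O(\ell^2s^2)$ entries in expectation. The calls to Algorithm 2 read $O(\ell^3cn)$ entries. By Markov's inequality, the total is $\tilde O(nk+n^2/t^2+k^4)$ with probability at least $0.99$.

There are polynomially many operations, each on matrices of order at most $2n$. The failure probabilities above sum to less than $0.1$. ∎

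### B.3 Proof of Corollaries 3 and 4

For Corollary 3, the lower bound is Theorem 1. If $\alpha\ge4\Lambda$, apply Theorem 2 with $t=\lfloor(\alpha/(4\Lambda))^{p/(p-1)}\rfloor$ and note that $k^4\le nk$. If $\alpha<4\Lambda$, reading all entries is within the stated bound.

For Part 1 of Corollary 4, the first inequality in (11) gives $\|\hat K-K^\star\|_F\le\Lambda\sqrt k\,t\|E^\star\|+\eta$. Take $t=\lfloor\epsilon\sqrt{r/k}/\Lambda\rfloor$, and read all entries if this is zero.

For Part 2, take $t=\lfloor\epsilon/(8\Lambda\vartheta)\rfloor$. Then

$$\|K-\hat K\|\le(1+\Lambda t)\|E^\star\|+\eta\le\tfrac\epsilon2(\bar\delta+\sigma^2).$$

The claim follows because $K+\sigma^2I\succeq\frac12(\bar\delta+\sigma^2)I$. ∎

## Appendix C. Proof of Theorem 5

We use the variance bound behind the method of Frieze, Kannan and Vempala (2004). For independent indices $i_1,\dots,i_m\sim\pi$,

$$\mathbb E\Big\|\sum_iu_iv_i^T-\frac1m\sum_{l=1}^m\frac{u_{i_l}v_{i_l}^T}{\pi_{i_l}}\Big\|_F^2\le\frac1m\sum_i\frac{\|u_i\|^2\|v_i\|^2}{\pi_i}. \tag{12}$$

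In particular, if $Q$ has $d$ orthonormal columns, a leverage estimate of $GQ$ from $m$ columns has mean squared error at most $d\|G\|_F^2/m$.

Let $\delta^*\ge0$ be the shift of an optimal solution for the trace norm, and let $A^*=K-\delta^*I$. By Section 3,

$$\mathrm{OPT}_1=a_-+a_+,\qquad a_-=\mathrm{tr}(A^*)_-,\qquad a_+=\sum_{i>k}\max\{\lambda_i(A^*),0\}.$$

We also use two standard facts. The function $X\mapsto\mathrm{tr}X_-$ is subadditive, and $\mathrm{tr}(O^TXO)_-\le\mathrm{tr}X_-$ for every contraction $O$.

### C.1 The Initial Approximation

Apply Lemma 7, and then Lemma 8 with $\tau=0$ and the least admissible $\mu$. By (2) and (4), $\mathrm{tr}N=O(\mathrm{OPT}_1)$. Since $R^\mu+2N\succeq0$,

$$\|R^\mu\|_*\le\sum_ir_i^\mu+4\,\mathrm{tr}N=O(k\ell)(\mathrm{OPT}_1+\eta).$$

The range of $A-R^\mu$ lies in the range of $Q_0$. Hence $G_0=(I-Q_0Q_0^T)A$ satisfies $\|G_0\|_*\le\|R^\mu\|_*$. With probability at least $0.99$, Algorithm 1 reads $O(k\ell^2)$ columns, so $d_0=O(k\ell^2)$.

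If $d_0=0$, set $L_0=0$. Otherwise, let $S$ be the rescaled sample in Step 1 of Algorithm 4. By (12), with probability at least $0.99$,

$$\|Q_0^TSS^TQ_0-I\|\le\tfrac12,\qquad\|Q_0^TSS^TG_0\|_F\le\|G_0\|_F/\sqrt{d_0}.$$

The matrix $X-Q_0^TA=(Q_0^TSS^TQ_0)^{-1}Q_0^TSS^TG_0$ has rank at most $d_0$. Its trace norm is therefore at most $2\|G_0\|_F$, and $\|R\|_*\le3\|G_0\|_*$.

Moreover, $(n-k)|\bar\delta-\delta^*|\le\sum_{i>k}|\lambda_i-\delta^*|\le\mathrm{OPT}_1$. We can thus fix a number $\Gamma=O(k\ell)(\mathrm{OPT}_1+\eta)$ with $\Gamma>0$ and

$$\|R\|_*\le\Gamma,\qquad n|\delta_0-\delta^*|\le\Gamma. \tag{13}$$

### C.2 A Nearly Invariant Subspace

Each block $Q_h$ has at most $d$ columns. By (12), with probability at least $0.99$,

$$\sum_h\|Y_h-RQ_h\|_F^2\le\zeta^2\Gamma^2.$$

The blocks are mutually orthogonal, so $\sum_h\|RQ_h\|_F^2\le\Gamma^2$. Hence the chosen $h$ satisfies $\|Y_h\|_F\le2\zeta\Gamma$.

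Let $P=QQ^T$. Its range contains $Y_1,\dots,Y_{h-1}$ and $L_0$. Therefore

$$\|(I-P)AQ\|=\|(I-P)RQ\|\le3\zeta\Gamma,\qquad\|B-Q^TAQ\|\le\zeta\Gamma. \tag{14}$$

Let $F=(I-P)R(I-P)=(I-P)A(I-P)$. Using (13), (14) and $n\ge1/\zeta$, we obtain

$$A^*=QBQ^T+F+G,\qquad\|G\|\le5\zeta\Gamma. \tag{15}$$

### C.3 The Missed Eigenvalues

We show that the positive eigenvalues missed by $Q$ are paid for by the negative eigenvalues of $A^*$:

$$\mathrm{tr}[F]_k\le a_-+O(k\ell\sqrt\zeta\,\Gamma). \tag{16}$$

Let $\mathcal B=\{i:\|Re_i\|^2>\pi_i\Gamma^2/\zeta^2\}$. Since $\|R\|_F\le\Gamma$, we have $\pi(\mathcal B)\le\zeta^2$. Let $\Pi$ be the coordinate projector onto $\mathcal B$, and let $P_0$ project onto the range of $L_0$. The three components of $\pi$ give

$$|\mathcal B|\le3\zeta^2n,\qquad|\mathrm{tr}(\Pi R\Pi)|\le3\zeta^2\Gamma,\qquad\|P_0\Pi\|_F^2\le6d_0\zeta^2. \tag{17}$$

Apply (12) to $\sum_{i\notin\mathcal B}(Re_i)(Re_i)^T$ with the sample $J$. With probability at least $0.99$, the error is at most $\zeta^2\Gamma^2$. The sampled sum vanishes on every vector orthogonal to $Q$. Hence

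$$\|(I-\Pi)Rx\|\le\zeta\Gamma\qquad\text{for all unit }x\perp Q .$$

Let $x$ be a unit eigenvector of $F$ with eigenvalue $\phi\ge\sqrt\zeta\,\Gamma$. Then $x\perp Q$, and (14) gives $\|Rx-\phi x\|\le3\zeta\Gamma$. Consequently $\|(I-\Pi)x\|\le4\sqrt\zeta$, and

$$\phi=x^TRx\le x^T\Pi R\Pi x+8\sqrt\zeta\,\Gamma .$$

Sum this over the top $k$ eigenvectors, bounding the smaller eigenvalues by $\sqrt\zeta\,\Gamma$. The result is

$$\mathrm{tr}[F]_k\le\mathrm{tr}(\Pi R\Pi)_++9k\sqrt\zeta\,\Gamma. \tag{18}$$

Let $O=(I-P_0)\Pi$. Since $L_0O=0$,

$$O^TRO=O^TA^*O+(\delta^*-\delta_0)O^TO .$$

By (13) and (17), the last term has trace norm at most $3\zeta^2\Gamma$. Also,

$$\|\Pi R\Pi-O^TRO\|_*\le2\|P_0\Pi\|\,\Gamma\le5\sqrt{d_0}\,\zeta\Gamma .$$

Thus $\mathrm{tr}(\Pi R\Pi)_-\le a_-+O(k\ell\zeta\Gamma)$. By (17), the traces of the positive and negative parts of $\Pi R\Pi$ differ by at most $3\zeta^2\Gamma$. Substituting into (18) proves (16).

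### C.4 Proof of the Theorem

Let $D=A^*-\hat L$ and $\epsilon'=\epsilon(\mathrm{OPT}_1+\eta)/4$. The choice of $\zeta$ makes each error term $O(k\ell\sqrt\zeta\,\Gamma)$ below at most $\epsilon'$.

Let $Z$ be the orthogonal projector onto the range of $\hat L$. It commutes with $QBQ^T+F$, and $(QBQ^T+F)Z=\hat L$. By (15),

$$D=(I-Z)A^*(I-Z)+ZG+(I-Z)GZ.$$

The last two terms have total trace norm at most $10k\zeta\Gamma$. Therefore

$$\mathrm{tr}D_-\le a_-+\epsilon'. \tag{19}$$

The function $X\mapsto\mathrm{tr}[X]_k$ is subadditive. By (15) and (16),

$$\mathrm{tr}[A^*]_k\le\mathrm{tr}\hat L+a_-+\epsilon'.$$

Since $\mathrm{tr}A^*=\mathrm{tr}[A^*]_k+a_+-a_-$, the two occurrences of $a_-$ cancel, and

$$\mathrm{tr}D\le a_++\epsilon'. \tag{20}$$

Finally, $\mathrm{tr}(K-\hat L)/n=\delta^*+\mathrm{tr}D/n$ and $\delta^*\ge0$. Hence $n|\hat\delta-\delta^*|\le|\mathrm{tr}D|$. By (19) and (20),

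$$\|K-\hat K\|_*\le\|D\|_*+|\mathrm{tr}D|=2\,\mathrm{tr}D_-+2\max\{\mathrm{tr}D,0\}\le2\,\mathrm{OPT}_1+4\epsilon'.$$

This is the claimed bound. The failure probabilities sum to less than $0.1$.

The algorithm reads the diagonal and $\mathrm{poly}(k\ell/\epsilon)$ columns. Every matrix it stores has at most $\mathrm{poly}(k\ell/\epsilon)$ rows or columns, which gives the stated time and memory. ∎
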